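# The ship-to-shore problem with binary-encoded data is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Keywords:** Ship-to-shore problem; Computational complexity; PSPACE-completeness; High-multiplicity scheduling

## Abstract

In the ship-to-shore problem, small vessels and helicopters, called connectors, shuttle resources from ships to the coast. The makespan is minimised subject to (un)loading capacities, resource sets, fuel limits and priorities. The problem is known to be strongly NP-hard. We show that its decision version, with integer times and numbers written in binary, is PSPACE-complete. This already holds with one sea base, one landing area, one resource type, unit travel times and no side constraint other than the (un)loading capacities, for connectors that differ only in the locations they can access. It also holds for a single connector subject only to resource sets whose permitted gap is part of the input, and for a single connector subject only to fuel limits. With priorities as the only side constraint, the problem is NP-complete. This classifies all sixteen combinations of the four side constraints. In particular, no integer programming formulation of the general problem can be constructed in polynomial time unless NP = PSPACE. The encoding matters: with a unary deadline, the problem is in NP.

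## 1. Introduction

When a coastal region has lost its ports and roads, relief has to come from the sea. Large ships stay offshore, and landing craft and helicopters, known as *connectors*, carry their cargo to land in repeated round trips. Scheduling these trips so that the last delivery is made as early as possible is the *ship-to-shore problem*.

Wagenvoort et al. (2025a) model this problem with four side constraints. A dock or beach handles one connector at a time. Resources that belong to one *resource set* must arrive in an uninterrupted wave. Connectors must not run out of fuel. Finally, resources must arrive in order of priority. They prove that the problem is strongly NP-hard by showing that two special cases, in which none of these constraints plays a role, are strongly NP-complete.

This leaves open whether the general problem is in NP, and whether the side constraints make it harder. A demand is given as a number, so a short instance can require exponentially many trips. A list of trips is then too long to serve as a certificate. One might hope that some optimal schedule can always be described and checked in compressed form, for example as a few repeated patterns. We show that this is impossible unless NP = PSPACE.

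Our main result is that the decision version of the problem, with integer times and binary-encoded data, is PSPACE-complete. Each of three side constraints is enough on its own. First, the (un)loading capacities suffice, even for one sea base, one landing area, one resource type and connectors that differ only in the locations they can access (Theorem 1). This case is also strongly NP-hard, so the theorem implies the known hardness of the general problem. Second, resource sets suffice for a single connector, if the permitted gap within a wave is part of the input (Theorem 2). Third, fuel limits suffice for a single connector with metric travel times (Theorem 3). In contrast, priorities alone keep the problem in NP (Theorem 4).

Section 2 specifies the model and Section 3 reviews earlier work. Section 4 contains the four theorems, followed by their consequences for formulations and approximation. Section 5 concludes.

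## 2. Problem definition

We use the problem defined in Section 2 of Wagenvoort et al. (2025a), and spell out the conventions on which the proofs rely.

There are sea bases (SBs), each with a set of loading locations, and landing areas (LAs), each with a set of unloading locations. Each resource type has an origin SB, a destination LA, a priority level and a demand. Each connector $c\in\mathcal C$ can access a given subset of the locations and has an explicit list of *loadings*. A loading states how many units of each type are carried. All types in a loading have the same origin, destination and priority level.

A *trip* of connector $c$ consists of a loading, an accessible loading location $i$ at its origin, and an accessible unloading location $j$ at its destination. The connector stays at $i$ for at least the loading time $t'_{ic}$, needs the travel time $t_{ijc}$ to reach $j$, and unloads for $t'_{jc}$ periods. It then needs $t_{ji'c}$ periods to reach its next loading location $i'$. It may wait on the way without occupying a location.

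A connector may start at any accessible loading location from time 0 onwards, and its route ends with its last unloading. A schedule must deliver at least the demand of every type. Its *makespan* is the time at which the last unloading ends. The four side constraints are as follows.

* **(Un)loading capacities.** In every period $[t,t+1)$, each location holds at most one connector.
* **Resource sets.** Disjoint sets of resource types and a gap $\epsilon$ are given. A trip *serves* a set if it carries a resource from that set. The unloadings that serve a set, ordered by starting time with ties ordered freely, must each start at most $\epsilon$ periods after the previous one ends.
* **Fuel.** Connector $c$ has a tank of size $Q_c$, which is full at time 0, a consumption rate $h_c$ and a refuelling rate $g_c$. A period at a loading location changes its fuel level $f$ to $\min\{Q_c,f+g_c\}-h_c$. Any other period changes it to $f-h_c$. The level must stay non-negative throughout the route. This is the rule in constraints (33)–(34) of Wagenvoort et al. (2025a), applied period by period.
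* **Priorities.** If $\pi<\pi'$, every unloading of level $\pi$ ends no later than any unloading of level $\pi'$ starts.

All data are non-negative integers written in binary, travel times are positive, and events take place at integer times. The *decision version* asks whether there is a feasible schedule with makespan at most a given deadline $N$.

For their branch-and-price algorithm, Wagenvoort et al. (2025a) make further assumptions that suit their data. Every (un)loading takes one period, and a connector serves each resource set at most once because round trips are long compared with $\epsilon$. These assumptions are not part of the problem studied here. We return to them in Sections 4.4 and 5.

## 3. Literature review

We begin with work on the problem itself and then turn to the problems and techniques behind our proofs.

### 3.1. The ship-to-shore problem

Christafore Jr. (2017), Danielson (2018) and Strickland (2018) construct connector schedules heuristically, in several phases. Wagenvoort et al. (2025a) introduce resource sets and give a branch-and-price algorithm and a greedy heuristic. Their integer program is built on a time–space network, whose size grows with the time horizon. Wagenvoort et al. (2025b) use simulation to study how schedules respond to delays.

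The closest earlier results are Theorems 1 and 2 and Corollary 1 of Wagenvoort et al. (2025a). They reduce Set Cover to a case with one connector, and 3-Partition to a case with several connectors and LAs. Both cases have zero (un)loading times, zero fuel consumption and no resource sets. We are not aware of any stronger hardness result for the problem.

### 3.2. Related problems

Scheduling problems in which many identical tasks are described by one number are called high-multiplicity problems. Their membership in NP is often unclear (Brauner et al., 2005). It can sometimes be shown by recording how often each arc of a network is used, as in the many-visits travelling salesman problem (Cosmadakis & Papadimitriou, 1984). Theorem 4 uses this device.

Assigning fixed intervals to eligible machines is NP-hard (Arkin & Silverberg, 1987), and periodic versions of NP-hard problems are often PSPACE-hard (Orlin, 1981; Marathe et al., 1998). Theorem 1 starts from Orlin's periodic satisfiability problem. It represents a variable by a cycle of two-way choices, as in the classical reduction to three-dimensional matching (Garey & Johnson, 1979). The additional difficulty is that the ship-to-shore problem has no release dates or time windows, so the connectors must force a timetable on one another.

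Resource sets resemble the recurring deadlines in cyclic UAV routing (Ho & Ouaknine, 2015) and pinwheel scheduling (Fotakis et al., 2026), both of which are PSPACE-complete. In those problems, each task has its own deadline and stays active forever. Here all sets share one gap, and the planner chooses when each wave begins and ends. Theorem 2 instead starts from the connectivity problem for satisfying assignments (Gopalan et al., 2009).

A fuel tank is a counter that saturates at its upper bound. Bouyer et al. (2008) distinguish such weak bounds from strict bounds, which may not be exceeded, and Hélouët et al. (2019) study further relaxations. Reachability under a strict bound is PSPACE-complete (Fearnley & Jurdziński, 2015). Theorem 3 uses the deadline to make the bound of the tank behave as a strict one.

## 4. Computational complexity

Sections 4.1–4.4 treat the four side constraints one at a time, and Section 4.5 combines the results. All cases share the following upper bound.

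**Lemma 1.** *The decision version of the ship-to-shore problem is in PSPACE. If $N$ is written in unary, it is in NP.*

**Proof.** Guess the schedule in chronological order, storing only:

* the current time and the outstanding demand of each type;
* for each connector, its fuel level, its loading, its current activity, the locations involved and the time at which the activity began;
* the largest priority level for which an unloading has started;
* for each resource set, the end time of the most recently started unloading that serves it.

These data take polynomial space and suffice to check all constraints on the next events. Since travel times are positive, each connector has a bounded number of events at any one time. As nondeterministic polynomial space equals PSPACE (Savitch, 1970), the first claim follows. The procedure takes time polynomial in $N$ and the input length, which gives the second claim. ■

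### 4.1. (Un)loading capacities

In our first special case, a single commodity is moved from one ship to one stretch of coast. All connectors have the same size, speed and handling times. The demand and the deadline are the only large numbers in the instance.

**Theorem 1.** *The decision version of the ship-to-shore problem is PSPACE-complete and strongly NP-hard, even with one SB, one LA, one resource type, one priority level, no resource sets and zero fuel consumption. This holds when every connector carries one unit, has loading time 1, unloading time 2 and unit travel times, and can access one loading location and at most three unloading locations.*

**Proof.** Membership in PSPACE follows from Lemma 1.

We reduce from Periodic 3-SAT, which is PSPACE-complete (Orlin, 1981; see also Marathe et al., 1998). An instance is a CNF formula $F(x,y)$ in variables $x_1,\dots,x_n,y_1,\dots,y_n$, with at most three literals per clause. The question is whether there are vectors $x^k\in\{0,1\}^n$, $k\in\mathbb Z$, such that $F(x^k,x^{k+1})$ holds for all $k$. Number the clauses $0,\dots,J-1$.

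*Construction.* The *list* of a connector is the set of unloading locations it can access. We first create three kinds of *main connectors*. Each has an *offset*, which is used in the analysis and is not part of the instance.

1. For $r\in\mathbb Z_{12J}$, let $\delta(r)\in\{0,\dots,6\}$ be the distance from $r$ to the nearest multiple of 12. Note that $|\delta(r+1)-\delta(r)|=1$. For each $i\in\{1,\dots,n\}$ and each $r$, create an unloading location $s_{i,r}$ and a *variable connector* $v_{i,r}$ with list $\{s_{i,r-1},s_{i,r}\}$ and offset $\delta(r)$.
2. For each clause $j$, create a *clause connector* with offset 7. Its list contains one location for each literal of the clause, as given in Table 1.
3. For each $\gamma\in\{0,\dots,4\}$, create a new unloading location and two *spacers*, with offsets $\gamma$ and $\gamma+2$, whose lists contain only this location.

**Table 1.** The location $s_{i,r}$ that represents a literal of clause $j$.

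| Literal | $r$ | $\delta(r)$ | $\delta(r+1)$ |
|---|---|---|---|
| $x_i$ | $12j+5$ | 5 | 6 |
| $\neg x_i$ | $12j+6$ | 6 | 5 |
| $y_i$ | $12j$ | 0 | 1 |
| $\neg y_i$ | $12j+11$ | 1 | 0 |

The *class* of a main connector is its offset modulo 5. Each class contains two spacers, so it has at least two members.

Next, we add connectors that synchronise each class. Consider a class with members $c_l$, $l\in\mathbb Z_q$. For each $l$, create two new unloading locations $e_l$ and $o_l$, four *escorts* of $c_l$ with list $\{e_l,o_l\}$, and a *link* $l$ with list $\{o_l,e_{l+1}\}$. Each of these $2q$ locations is accessible to exactly five connectors: the four escorts of one main connector, and one link.

Each main connector and its four escorts share one loading location, which no other connector can access. Each link has a loading location of its own.

For a parameter $H\ge4$, let $K=(4|\mathcal C|+1)H$. Set the demand to $K|\mathcal C|$ and the deadline to $N=5K+3$. We prove two statements.

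* **(a)** If $F$ is a yes-instance, there is a feasible schedule with makespan at most $N$.
* **(b)** If there is such a schedule, there are $x^0,\dots,x^{H-3}$ with $F(x^k,x^{k+1})$ for $0\le k\le H-4$.

*Proof of (a).* Give each connector $c$ a *phase* $p(c)\in\{0,\dots,4\}$. The main connectors and links of class $\gamma$ get phase $\gamma$. The four escorts of a main connector get the four other phases.

Connector $c$ makes $K$ trips without waiting, starting at times $p(c),p(c)+5,\dots,p(c)+5(K-1)$. Call the starting time $t$ of a trip its *label*. The trip unloads during $[t+2,t+4)$, so two unloadings overlap exactly when their labels differ by at most 1. The demand is met by time $N$. Connectors that share a loading location have different phases, so their loadings do not overlap. It remains to choose the unloading locations.

An escort or link uses the $e$-location in its list when its label is even, and the $o$-location when it is odd. The five connectors that can access such a location have different phases. The labels at that location are therefore distinct and of equal parity, and there is no overlap. The labels of two spacers that share a location differ by $\pm2$ modulo 5, so these do not overlap either.

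The trip of $v_{i,r}$ with label $5k+\delta(r)$, where $k\in\mathbb Z$, uses $s_{i,r}$ if $x_i^k=1$ and $s_{i,r-1}$ otherwise. For each $k$, location $s_{i,r}$ thus receives at most one trip of a variable connector, with label
$$
5k+\delta(r)\ \text{ if } x_i^k=1,\qquad 5k+\delta(r+1)\ \text{ if } x_i^k=0. \tag{1}
$$
For different $k$, these labels differ by at least 4.

The trip of a clause connector with label $5k+7$ uses the location of a literal that is true under $(x^k,x^{k+1})$. No other clause connector can access this location. By Table 1, variable connectors use it only with labels congruent to 0 or 1 modulo 5, so only the label $5k+6$ could cause an overlap. Apply (1) with index $k$ for an $x$-literal and with index $k+1$ for a $y$-literal. In all four cases of Table 1, the result is
$$
5k+5\ \text{ if the literal is true},\qquad 5k+6\ \text{ if it is false}. \tag{2}
$$
Hence there is no overlap, and (a) holds.

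*Proof of (b).* Take any feasible schedule with makespan at most $N$.

*Step 1: a long stretch without waiting.* A connector needs at least $5K+4>N$ periods for $K+1$ trips. To meet the demand, every connector must therefore make exactly $K$ trips. Let $a_{ck}$ and $b_{ck}$ be the starting times of the loading and the unloading in trip $k\in\{0,\dots,K-1\}$ of connector $c$. We have $b_{ck}\ge a_{ck}+2$, $a_{c,k+1}\ge b_{ck}+3$ and $b_{c,K-1}+2\le N$. Consequently, the integers
$$
a_{ck}-5k,\quad b_{ck}-5k-2\qquad(k=0,\dots,K-1),
$$
read in chronological order, form a non-decreasing sequence in $\{0,\dots,4\}$. This sequence increases at most four times.

Split the trip indices into $4|\mathcal C|+1$ blocks of $H$ consecutive indices. In some block, the sequence of every connector $c$ is constant. Call this constant its phase $p(c)$. From now on we consider only the trips in this block.

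If the block begins with index $k_0$, give trip $k$ of connector $c$ the label $a_{ck}-5k_0$. Then $c$ has one trip for each label in $\{0,\dots,5H-1\}$ that is congruent to $p(c)$ modulo 5. Loadings with equal labels overlap, and so do unloadings whose labels differ by at most 1.

*Step 2: the main connectors of a class have the same phase.* Consider a class with $q$ members. Let $\nu_t$ be the number of its $5q$ escorts and links whose phase is $t$ modulo 5. For $1\le t\le9$, their trips with labels $t-1$ and $t$ overlap pairwise, so
$$
\nu_{t-1}+\nu_t\le2q .
$$
Over five consecutive values of $t$, the left-hand sides add up to $10q$. All these inequalities are therefore equalities. So each of the $2q$ locations receives exactly one trip with label in $\{t-1,t\}$, for every $t=1,\dots,9$.

It follows that each location receives either the labels $0,2,4,6,8$ or the labels $1,3,5,7,9$. In both cases all residues modulo 5 occur. The five connectors that can access the location thus have five different phases.

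In particular, the escorts of $c_l$ have four different phases. Location $o_l$ shows that link $l$ has the remaining phase, and location $e_l$ shows the same for link $l-1$. Connector $c_l$ also has the remaining phase, because it shares its loading location with its escorts. Hence $c_l$ and $c_{l+1}$ both have the phase of link $l$. All main connectors of class $\gamma$ therefore have a common phase $\varphi(\gamma)$.

*Step 3: the phases agree with the offsets, up to a shift and a reflection.* Two spacers that share a location cannot have phases that differ by $0$ or $\pm1$ modulo 5. Thus
$$
\varphi(\gamma+2)-\varphi(\gamma)\equiv2\sigma_\gamma \pmod 5,\qquad \sigma_\gamma\in\{-1,1\},
$$
for every $\gamma\in\mathbb Z_5$. Summing over $\gamma$ shows that $\sum_\gamma\sigma_\gamma$ is divisible by 5. This sum is odd and lies between $-5$ and $5$, so all $\sigma_\gamma$ have a common value $\sigma$. Since 2 generates $\mathbb Z_5$, we obtain $\varphi(\gamma)\equiv\varphi(0)+\sigma\gamma$ for all $\gamma$.

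Choose a label $t^*\equiv\varphi(0)\pmod 5$, among the first five labels if $\sigma=1$ and among the last five if $\sigma=-1$. Define the *position* of a trip with label $t$ as $\sigma(t-t^*)$. A main connector with offset $d\le7$ then has a trip at position $5k+d$ for every $k=0,\dots,H-3$. Unloadings whose positions differ by 1 overlap.

*Step 4: reading off the assignments.* Fix $i$ and $k\in\{0,\dots,H-3\}$. For each $r$, consider the trip of $v_{i,r}$ at position $5k+\delta(r)$. The unloadings for $r$ and $r+1$ overlap. So if $v_{i,r}$ uses $s_{i,r}$, then $v_{i,r+1}$ must use $s_{i,r+1}$. Going round the cycle, either every $v_{i,r}$ uses $s_{i,r}$ or every $v_{i,r}$ uses $s_{i,r-1}$. Set $x_i^k=1$ in the first case and $x_i^k=0$ in the second. Then (1) and (2) hold with positions in place of labels.

For $0\le k\le H-4$, the connector of each clause unloads at position $5k+7$ at the location of one of its literals. That location is not used at position $5k+6$. By (2), the literal is true under $(x^k,x^{k+1})$. This proves (b).

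*Conclusion.* Take $H=2^n+3$. The instance has $O(nJ)$ connectors and locations, and its numbers have polynomially many bits. In (b), two of the $2^n+1$ vectors coincide, and repeating the segment between them gives a solution of Periodic 3-SAT. Together with (a), this proves PSPACE-hardness.

For strong NP-hardness, take an ordinary 3-SAT formula, viewed as a formula $F$ without $y$-literals, and let $H=4$. By (a) and (b), the deadline can be met exactly when the formula is satisfiable. All numbers are now polynomially bounded. ■

### 4.2. Resource sets

Our second special case is the one in Theorem 1 of Wagenvoort et al. (2025a), except that resource sets are allowed. The single connector has to keep many waves going at once, so it can change its pattern of loadings only gradually.

**Theorem 2.** *The decision version of the ship-to-shore problem with one SB, one LA, one connector, one priority level, zero (un)loading times, zero fuel consumption and unit travel times is PSPACE-complete when resource sets and their gap $\epsilon$ are part of the input.*

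**Proof.** Membership follows from Lemma 1.

We reduce from $st$-connectivity for 3-CNF formulas, which is PSPACE-complete (Gopalan et al., 2009). We are given a formula $F$ in variables $x_1,\dots,x_n$ and two satisfying assignments $\alpha$ and $\beta$. The question is whether $\alpha$ can be turned into $\beta$ by changing one variable at a time, while $F$ stays satisfied.

*Construction.* Add two variables $z_0$ and $z_1$. Add $2n$ two-literal clauses stating that $z_0=1$ implies $x=\alpha$ and that $z_1=1$ implies $x=\beta$. Call the resulting formula $F'$. It has $w=n+2$ variables. Let $K=2^w$.

Create $3w$ *principal* resource sets $L_1,\dots,L_w$, $X_1,\dots,X_w$ and $R_1,\dots,R_w$, where $X_i$ belongs to the $i$th variable. Also create a *clause set* for each clause of $F'$. The sets contain the following types, all distinct.

* Every set has a *bulk type*, with demand $K$ for a principal set and $wK$ for a clause set.
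* Every set other than $R_1,\dots,R_w$ has an *$A$-type* with demand 1.
* Every set other than $L_1,\dots,L_w$ has a *$B$-type* with demand 1.
* The sets of the variables $z_0$ and $z_1$ each have a *marker type* with demand 1.

The connector has the following loadings.

* Loading $A$ carries one unit of every $A$-type.
* Loading $B$ carries one unit of every $B$-type and $wK$ bulk units of every clause set.
* For each set $L_i$ or $R_i$, a loading of the same name carries one bulk unit of that set.
* For each literal of the $i$th variable, a *literal loading* carries one bulk unit of $X_i$ and one bulk unit of the set of every clause that contains the literal. The loadings of the positive literals $z_0$ and $z_1$ also carry their marker.

Set $\epsilon=2w$, $T=3wK+2$ and $N=2T-1$.

Loadings $A$ and $B$ must both be used, and they carry no bulk unit of a principal set. Every other loading serves exactly one principal set and carries one bulk unit of it. Hence at least $T$ trips are needed, while the deadline allows at most $T$. A schedule that meets the deadline therefore uses $A$ once and $B$ once, and has exactly $K$ other trips for each principal set. Its $j$th unloading takes place at time $2j-1$.

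We identify such a schedule with its sequence of loadings. The resource set constraints then read:

$(*)$ *Successive trips that serve the same set are at most $w$ positions apart.*

*From a path to a schedule.* Suppose that $\alpha$ and $\beta$ are joined by a path, which we may take to have at most $2^n$ assignments. Extend its assignments by $z_0=z_1=0$. Put $(\alpha,1,0)$ in front and $(\beta,0,1)$ at the end. Repeat the last assignment until there are $K$ in total. All of them satisfy $F'$, and successive ones differ in at most one variable.

The connector makes the following trips:

1. $K$ rounds of $L_1,\dots,L_w$;
2. loading $A$;
3. for each of the $K$ assignments in turn, its $w$ true literals in the order of the variables;
4. loading $B$;
5. $K$ rounds of $R_1,\dots,R_w$.

All demands are met, and $(*)$ holds for the principal sets because each round has length $w$. Any $w$ consecutive literal loadings lie in one round or in two successive rounds. As successive assignments differ in at most one variable, these loadings form one of the $K$ assignments. They therefore serve every clause set. Since $A$ and $B$ also serve every clause set, $(*)$ holds for those sets too.

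*From a schedule to a path.* Take a feasible schedule that meets the deadline, with $A$ at position $a$ and $B$ at position $b$. Reversing the sequence preserves $(*)$, so assume $a<b$.

Suppose that $b-a\le w$. Each principal set is served at $a$ or $b$, and by $K\ge w$ further trips. At most $w-1$ positions lie strictly between $a$ and $b$, so the set is also served outside $[a,b]$. By $(*)$, it is served in $[a-w,a-1]$ or in $[b+1,b+w]$. These ranges contain at most $2w$ trips, each serving one principal set. As there are $3w$ principal sets, this is a contradiction. Hence $b-a>w$.

Call $w$ consecutive positions strictly between $a$ and $b$ a *window*. Every position strictly between $a$ and $b$ lies in a window. Each $X_i$ and each clause set is served at both $a$ and $b$, and hence, by $(*)$, in every window. A window thus consists of exactly one literal loading for each variable, and the resulting assignment satisfies $F'$. Successive windows share $w-1$ trips, so their assignments differ in at most one variable.

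We next show that there are no literal loadings outside $[a,b]$. Set $L_i$ is served at $a$ but not at $a+1,\dots,a+w$. By $(*)$, it is not served after $a$. Its bulk is therefore delivered before $a$, and by $(*)$ it is served in $[a-w,a-1]$. So the loadings $L_1,\dots,L_w$ fill these $w$ positions. Set $X_i$ is then served at $a$ but at none of the preceding $w$ positions, and hence not before $a$ at all. The same argument with $R_1,\dots,R_w$ shows that $X_i$ is not served after $b$.

Both markers are delivered, so some window has $z_0=1$ and some window has $z_1=1$. In these windows $x=\alpha$ and $x=\beta$, respectively. The windows between them give the required path. ■

The proof does not depend on delivering more than is demanded. If partial loadings are allowed and demands must be met exactly, each marker is carried once, and $B$ carries only the clause bulk that is still outstanding. The converse direction is unchanged.

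### 4.3. Fuel

In our third special case, a single connector refuels while it is being loaded. The deadline is so tight that it cannot afford any period of loading in which the size of its tank limits refuelling.

**Theorem 3.** *The decision version of the ship-to-shore problem with one connector, two SBs, two LAs, two resource types, one priority level, no resource sets and zero unloading times is PSPACE-complete. This holds with consumption rate 1, refuelling rate 2 and travel times given by a metric on the locations.*

**Proof.** Membership follows from Lemma 1.

We reduce from reachability in bounded one-counter automata. We are given a finite set $S$ of states, states $q_0,q_f\in S$, a bound $b\ge1$ in binary, and transitions $(q,w,q')$ with integer weights $|w|\le b$. Such a transition leads from $(q,x)$ to $(q',x+w)$, provided that $x$ and $x+w$ lie in $\{0,\dots,b\}$. Deciding whether $(q_f,0)$ can be reached from $(q_0,0)$ is PSPACE-complete (Fearnley & Jurdziński, 2015). Their definition also allows inequality tests and an arbitrary target value. As they note, the tests can be simulated by transitions, and one further transition makes the target value zero.

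Add a loop of weight zero at $q_f$, and let $K=|S|(b+1)$. The target is then reachable exactly when it is reachable by a run with exactly $K$ transitions.

*Construction.* Let $V_1=S$, and let $V_2$ consist of the transitions and two new elements $\alpha$ and $\omega$. Form a directed graph on $V_1\cup V_2$ with arcs $\alpha\to q_0$ and $q_f\to\omega$, and arcs $q\to e\to q'$ for every transition $e=(q,w,q')$. Every arc joins $V_1$ and $V_2$. Let $w_v$ be the weight of $v$ if $v$ is a transition, let $w_v=0$ if $v$ is a state, and let $w_\alpha=-3b$.

For $i\in\{1,2\}$ and $v\in V_i$, create a loading location $p_v$ at SB $i$ and an unloading location $d_v$ at LA $i$. Resource type $i$ goes from SB $i$ to LA $i$. The demands of types 1 and 2 are $K+1$ and $K+2$. The connector can access all locations and carries one unit per trip.

The loading time at $p_v$ is
$$
\ell_v=20b+2w_v\quad(v\ne\omega),\qquad \ell_\omega=13b .
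$$
Travel times are the same in both directions. They equal

* $11b-w_v$ between $p_v$ and $d_v$, for $v\ne\omega$;
* $13b$ between $p_\omega$ and $d_\omega$;
* $9b$ between $d_u$ and $p_v$, for every arc $u\to v$;
* $18b$ between any other two locations.

All of them lie in $[9b,18b]$, so they define a metric. The times between $p_v$ and $d_v$ lie in $[10b,14b]$. Finally, set
$$
Q=23b+1,\qquad N=63b+40b(2K+1).
$$
A period at a loading location changes the fuel level $f$ to $\min\{23b,f+1\}$. We say that fuel is *wasted* in such a period if $f+1>23b$. Every other period lowers $f$ by 1.

Call a trip from $p_v$, $v\ne\omega$, *regular* if the connector loads for exactly $\ell_v$ periods without waste, unloads at $d_v$, and continues to some $p_u$ with $v\to u$, all without waiting. Including the return leg, a regular trip takes $40b+w_v$ periods and changes the fuel level by $3w_v$.

*From a run to a schedule.* A run with $K$ transitions gives a walk $\alpha,q_0,e_1,q_1,\dots,e_K,q_K=q_f,\omega$. For each vertex $v$ in turn, let the connector load at $p_v$ and unload at $d_v$, without delay. This meets both demands.

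The connector reaches $p_{q_0}$ at time $14b+14b+9b=37b$ with fuel level 0. Suppose that it starts one of the next $2K+1$ trips at $p_v$ with fuel level $3x$, where $x$ is the current counter value. Since
$$
3x+\ell_v=20b+x+2(x+w_v)\le23b,
$$
no fuel is wasted. The trip is regular, and the level at the next loading location is $3(x+w_v)\ge0$.

The weights along the run add up to zero. So the connector reaches $p_\omega$ at time $37b+40b(2K+1)$ with level 0. It finishes $26b$ periods later, at time $N$, again with level 0. The schedule is feasible.

*From a schedule to a run.* A feasible schedule with makespan at most $N$ has at least $2K+3$ trips. Consider the first $2K+3$ of them, and define the potential $\Phi=3t-f$ at time $t$. A period at a loading location raises $\Phi$ by at least 2, with equality exactly when no fuel is wasted. Any other period raises it by 4.

Consider first one of the $2K+1$ middle trips, from the start of its loading at $p_v$ to the start of the next loading. It must unload at some $d_u$ with $u$ in the same part $V_i$ as $v$. Its outward leg therefore has length $18b$ unless $u=v$. If $v\ne\omega$, the potential rises by at least
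$$
2(20b+2w_v)+4(11b-w_v)+4\cdot9b=120b,
$$
with equality only if the trip is regular. If $v=\omega$, the two legs together have length at least $\min\{13b+13b,\,18b+9b\}=26b$. The potential then rises by at least $2\cdot13b+4\cdot26b=130b$.

Now consider the first trip, and let it load at $p_v$. When the connector leaves $p_v$, we have $t\ge\ell_v$ and $f\le23b$, so $\Phi\ge2\ell_v+(\ell_v-23b)$. By the same estimates, the potential at the start of the second loading is at least $\ell_v+97b$ if $v\ne\omega$, and at least $120b$ if $v=\omega$. We have $\ell_\alpha=14b$, whereas $\ell_v\ge18b$ for states and transitions. So the potential is at least $111b$. Equality requires that the connector visits $p_\alpha,d_\alpha,p_{q_0}$ without delay, arriving with fuel level 0.

The last trip, measured up to its unloading, raises the potential by at least $84b$ if it does not load at $p_\omega$. If it does, the rise is at least $78b$, and in case of equality the trip has no net effect on the fuel level.

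At the last unloading, we therefore have
$$
3N\ \ge\ 3t-f\ \ge\ 111b+120b(2K+1)+78b\ =\ 3N .
$$
All estimates hold with equality, and $f=0$ at the end. In particular, the trips follow a walk from $\alpha$ to $\omega$, and all middle trips are regular.

At the start of each middle trip, the fuel level is thus $3x$, where $x$ is the total weight of the transitions passed so far. Feasibility gives $x\ge0$. At a state, the absence of waste gives $3x+20b\le23b$, that is, $x\le b$. The level at the start of the last trip is 0. Hence the walk is a run from $(q_0,0)$ to $(q_f,0)$. ■

### 4.4. Priorities

Priorities behave differently, because they link the connectors only at the moments when the priority level changes.

**Theorem 4.** *The decision version of the ship-to-shore problem without (un)loading capacities, resource sets and fuel limits is strongly NP-complete, with or without priorities. It remains in NP if resource sets are added under the rule that each connector serves each set at most once.*

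**Proof.** Strong NP-hardness is Theorem 1 of Wagenvoort et al. (2025a), which concerns one connector, one priority level, zero fuel consumption and no resource sets. We prove membership in NP for binary-encoded data.

Take a feasible schedule with makespan at most $N$. Along each route, the priority levels are non-decreasing. Mark each connector's first and last trip of every level, and every trip that serves a resource set. Only polynomially many trips are marked. The certificate lists them with their loadings, locations and times.

Consider two successive marked trips of connector $c$. If their levels differ, no trip lies between them, and we only check that there is time for the return leg. Otherwise, all trips between them have their common level $\pi$.

In the second case, form a directed multigraph on the locations accessible to $c$. For every possible trip of level $\pi$ from $i$ to $j$, include an arc of length $t'_{ic}+t_{ijc}+t'_{jc}$, labelled with its loading. For every return leg from $j$ to $i$, include an arc of length $t_{jic}$. The route between the two marked trips is a walk in this graph, from the unloading location of the first to the loading location of the second. The certificate states how often each arc is used. Each of these numbers is at most $N$.

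By Euler's theorem, a degree test and a connectivity test decide whether the stated multiplicities come from a walk with these endpoints. The verifier performs both tests and checks that the total length fits between the two marked trips. It checks the demands using the multiplicities and the marked trips. Finally, it checks that the marked trips are valid and satisfy the deadline, the priorities and the resource set constraints. All of this takes polynomial time.

If the checks succeed, insert any walks with the stated multiplicities. An inserted trip serves no resource set and lies between two marked trips of its own level. The resulting schedule is therefore feasible and meets the deadline. ■

Without fuel consumption, the capacities impose nothing when all (un)loading times are zero or when there is one connector. Theorem 4 thus covers both special cases of Wagenvoort et al. (2025a). It also shows that the case in Theorem 1 falls into NP once its (un)loading times are set to zero.

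### 4.5. The general problem

The four theorems determine the complexity for every choice of side constraints.

**Corollary 1.** *Impose any subset of the four side constraints, with integer times and binary-encoded data. The decision version is PSPACE-complete if the subset contains the (un)loading capacities, the resource sets or the fuel limits, and NP-complete otherwise. In particular, the decision version of the full ship-to-shore problem is PSPACE-complete.*

**Proof.** The procedure of Lemma 1 applies to every subset. In the instances of each of Theorems 1–3, the three other side constraints hold automatically, so imposing them changes nothing. Theorem 4 covers the two remaining subsets. ■

The next corollary concerns formulations. It shows that the dependence of the time–space network on the horizon cannot be replaced by a polynomial dependence on the input length.

**Corollary 2.** *Unless NP = PSPACE, no polynomial-time algorithm turns a binary-encoded instance and a deadline into an integer linear program that is feasible exactly when the deadline can be met. This holds for each of the special cases in Theorems 1–3.*

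**Proof.** Feasibility of integer linear programs is in NP (Papadimitriou, 1981). Such an algorithm would place a PSPACE-complete problem in NP. ■

When resource sets and fuel limits are combined, even a rough estimate of the optimum is hard to obtain.

**Corollary 3.** *With resource sets and fuel limits, it is PSPACE-hard to decide whether an instance with one connector has any feasible schedule. For feasible instances with two connectors, these constraints and binary encoding length $\lambda$, the optimal makespan cannot be approximated within a factor $2^{o(\lambda)}$ in polynomial time unless P = PSPACE.*

**Proof.** In the instance of Theorem 2, give the connector a tank of size $N$, consumption rate 1 and refuelling rate 0. The fuel limit now says exactly that the makespan is at most $N$. This proves the first claim.

Let $\lambda_0$ be the length of this instance. Add a second connector with zero fuel consumption, zero (un)loading times, travel time $2^{\lambda_0}N$ and one loading that contains the entire demand. The new instance is feasible and has length $\Theta(\lambda_0)$. If the original instance is a yes-instance, the optimum is at most $N$. Otherwise the second connector must be used, and the optimum is at least $2^{\lambda_0}N$. For large $\lambda_0$, an approximation within a factor $2^{o(\lambda)}$ distinguishes these cases. ■

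## 5. Conclusion

We have strengthened the NP-hardness of the ship-to-shore problem to PSPACE-completeness, for integer times and binary-encoded data. The (un)loading capacities, the resource sets and the fuel limits each cause this on their own, whereas priorities alone leave the problem in NP.

The additional hardness comes from long horizons. With a unary deadline the problem is in NP, so the results are consistent with the good performance of time-indexed methods on short operations. They show that, unless NP = PSPACE, long operations admit neither a compact exact integer program nor a short, efficiently checkable description of optimal schedules in general.

Two questions remain. Theorem 1 uses unloadings of two periods, and it does not settle the case in which every (un)loading takes exactly one period. Its number of connectors also grows with the instance, so it does not say how many connectors are needed before the capacities alone cause PSPACE-hardness.
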